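\documentclass[11pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand\E{\mathbb{E}}
\newcommand\PP{\mathbb{P}}
\newcommand\F{\mathcal{F}}
\newcommand\cH{\mathcal{H}}
\newcommand\cL{\mathcal{L}}
\newcommand\vu{\vec{u}}
\newcommand\bx{\bar{x}}
\newcommand\uw{\underline{w}}
\newcommand\un{\underline{\nu}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{deff}[thm]{Definition}
\newtheorem{assum}{Assumption}
\renewcommand{\theassum}{\Alph{assum}}
\numberwithin{equation}{section}

\title[Endogenous Allowance Prices]{Endogenous Allowance Prices and the Supply Function Limit of a Symmetric Emissions Oligopoly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze a cap-and-trade market in which $N$ large producers choose emission rates in continuous time. The allowance price is the penalty times the conditional probability, under equilibrium play, that the cap is exceeded. Operating profits are uniformly concave, there are no switching costs or banking, and aggregate emissions carry Brownian noise. We show that the game has exactly one equilibrium, even with heterogeneous producers and public correlation. Our main result concerns identical producers whose marginal profit is smooth and lies strictly between zero and the penalty. As the noise vanishes, the allowance price converges to an explicit limit. This limit is the price of a Klemperer--Meyer supply function equilibrium, although no auction is held and the producers only choose quantities. The convergence holds at all dates before expiry if the electricity price is constant, and near expiry if it is stochastic. The limit is below the competitive price when the producers are net buyers of allowances, and above it when they are net sellers.
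\end{abstract}

\maketitle

\section{Introduction}

This paper determines the price of an emission allowance when a few large producers know that their own emissions move it. The question comes from Ludkovski \cite{Ludkovski}, who modeled an emissions duopoly with a reduced-form price impact. That paper names as its ideal a fully endogenous model, in which the price is a conditional expectation of future equilibrium emissions, and leaves it open. In such a model the price impact is itself an unknown. It depends on how the rivals will respond during the rest of the compliance period, and their response depends on the price impact that they face.

We formulate this model in continuous time, with continuous emission rates, uniformly concave profits, and no switching costs or banking. Theorem \ref{thm:unique} shows that it has a unique equilibrium whenever aggregate emissions are noisy. Our key result, Theorem \ref{thm:main}, computes the small-noise limit of this equilibrium for $N\ge2$ identical producers of unit capacity whose marginal profit is smooth and lies strictly between zero and the penalty. Let $q\in(0,1)$ be the number of remaining allowances per producer and per unit of remaining time, and let $\omega$ be the rate at which each producer receives free allowances. Let $\pi(q)$ be the competitive price. It equals the marginal profit for $q\in[0,1]$, the penalty for $q<0$, and zero for $q>1$. Then the oligopoly price converges to
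\begin{equation}\label{eq:phi}
\varphi(q)=(N-1)\int_1^\infty \pi\bigl(\omega+(q-\omega)s\bigr)\,s^{-N}\,ds .
\end{equation}
With a constant electricity price this holds at every date before expiry. With a stochastic one it holds near expiry.

The function $\varphi$ is the price in a \emph{supply function equilibrium} of a uniform-price auction of the remaining allowances. That equilibrium concept assumes that firms commit to entire price-quantity schedules. Our producers commit to nothing and choose only their current output. The schedules, and the boundary condition that picks one solution of the auction's first-order condition, come out of the dynamics.

The result links two strands of the literature. The first describes the allowance price as a martingale that ends at zero or at the penalty \cite{CFH,CFHP}. Carmona, Delarue, Espinosa and Touzi \cite{CDET} recast it as a forward-backward equation with a singular terminal condition, and Carmona and Delarue \cite{CD} related the degenerate case to scalar conservation laws. In these papers firms take the price as given. A single large producer is considered in \cite{FT}. The second strand studies market power. Hahn \cite{Hahn} showed in a static model that a dominant firm distorts the price in the direction of its net position. Liski and Montero \cite{LM} treat a dominant firm with storable permits in a deterministic setting, and \cite{MT} treats strategic sellers in discrete time. Competition in schedules goes back to Wilson \cite{Wilson} and Klemperer and Meyer \cite{KM}, and is taken as the trading mechanism for permits in \cite{MY}. For static auctions, integral formulas of the type \eqref{eq:phi} and the boundary condition at capacity are due to \cite{RDR,Holmberg}. The general idea that feedback equilibria can reproduce static conjectures about rivals appears in \cite{Dockner}. To our knowledge, the derivation of supply function competition from martingale pricing is new.

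Mathematically, price-taking firms lead to a scalar equation with a comparison principle. An oligopoly leads to a $2\times2$ parabolic system that is not in conservation form. Its initial data have a large jump, and its two characteristic speeds coincide at both initial states. The vanishing viscosity theory of \cite{BB}, which needs strict hyperbolicity and small variation, therefore does not apply. We combine two estimates. A welfare identity turns lower bounds on the price into upper bounds. Barriers that are linear in the unknowns, in the spirit of the invariant regions of \cite{CCS}, turn upper bounds back into lower bounds with a smaller error. Iterating the two propagates convergence from loose caps to tight ones.

Section \ref{sec:model} sets up the game, proves existence and uniqueness, and describes the auction. Section \ref{sec:limit} builds up the small-noise limit and ends with Theorem \ref{thm:main}. Section \ref{sec:example} gives an example, and Section \ref{sec:conclusion} lists the cases that remain open.

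\section{Equilibrium among Producers with Endogenous Price Impact}\label{sec:model}

\subsection{Price Formation}
Fix an expiry date $T$ and a filtered probability space $(\Omega,\F,(\F_t),\PP)$ satisfying the usual conditions, with $\F_0$ trivial. It carries two independent $(\F_t)$-Brownian motions $W$ and $W^P$. The filtration represents public information and may contain arbitrary further signals, so public correlation devices are allowed. The electricity price follows
$$d\log P_t=\kappa_P(\bar P-\log P_t)\,dt+\sigma_P\,dW^P_t,\qquad \sigma_P>0,$$
and $\cL$ denotes the generator of $P$.

Producer $i\in\{1,\dots,N\}$, $N\ge2$, chooses a progressively measurable emission rate $u_i(t)\in[0,k_i]$. We write $\vu=(u_1,\dots,u_N)$ and $\bar u=\sum_iu_i$. Let $R_t$ be the stock of unused allowances, net of the expected emissions of all other participants. We use the weak formulation. Put $R_t=R_0+\sigma W_t$ with $\sigma>0$, and let $\PP^{\vu}$ be the Girsanov transform of $\PP$ under which
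$$dR_t=-\bar u(t)\,dt+\sigma\,dW^{\vu}_t$$
for a Brownian motion $W^{\vu}$. With a penalty $\bx>0$, the allowance price is
\begin{equation}\label{eq:price}
X_t=\bx\,\PP^{\vu}(R_T<0\mid\F_t).
\end{equation}

\subsection{Optimization Objective}
Producer $i$ earns the operating profit $B_i(P_t,u_i)$ and receives free allowances at rate $\omega_i\in[0,k_i]$. As in \cite{Ludkovski}, she does not bank allowances and settles her net position at the spot price. Her expected profit is
$$J_i(\vu;X)=\E^{\vu}\int_0^T\bigl\{B_i(P_t,u_i(t))-X_t\,(u_i(t)-\omega_i)\bigr\}\,dt .$$

\begin{assum}\label{A}
The functions $B_i$, $\partial_uB_i$ and $\partial_{uu}B_i$ are bounded and continuous in $(p,u)$, and $\sup\partial_{uu}B_i<0$.
\end{assum}

For example, a producer may own a continuum of on/off plants ranked by fuel cost, with the electricity price truncated at a high level. Under Assumption \ref{A}, the maximizer $D_i(p,\lambda)$ of $u\mapsto B_i(p,u)-\lambda u$ on $[0,k_i]$ is nonincreasing and uniformly Lipschitz in $\lambda$.

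\begin{deff}
A pair $(\vu,X)$ is an \emph{equilibrium} if \eqref{eq:price} holds and $J_i(\vu;X)\ge J_i(u_i',\vu_{-i};X)$ for every $i$ and every control $u_i'$.
\end{deff}

The price and the rivals' controls are held fixed as functions of the public history. A deviation changes the law of that history, so both of them react to it.

\subsection{Existence and Uniqueness}
Let $\tau=T-t$ and $\cH=\partial_\tau-\frac{\sigma^2}{2}\partial_{rr}-\cL$. We look for a price $v(\tau,p,r)$ and values $V_i(\tau,p,r)$ that solve
\begin{equation}\label{eq:system}
\left\{\begin{aligned}
\cH v&=-\bar u\,v_r, & v|_{\tau=0}&=\bx1_{\{r<0\}},\\
\cH V_i&=-\bar u\,\partial_rV_i+B_i(p,u_i)-v\,(u_i-\omega_i), & V_i|_{\tau=0}&=0,\\
u_i&=D_i(p,v+\partial_rV_i).
\end{aligned}\right.
\end{equation}
We call a function \emph{regular} if it belongs to the parabolic Sobolev space $W^{1,2}_{s,\mathrm{loc}}(\{\tau>0\})$ for all $s<\infty$. Equations for such functions hold almost everywhere. By the It\^o--Krylov formula \cite[Section 2.10]{Krylov}, if $Y$ is regular and $R$ has bounded drift $-m$, then $Y(T-t,P_t,R_t)$ has drift $-(\cH Y+mY_r)$.

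\begin{thm}\label{thm:unique}
Under Assumption \ref{A}, the game has a unique equilibrium up to null sets. It is given in feedback form by a solution of \eqref{eq:system}. The functions $v,v_r,V_i,\partial_rV_i$ are regular, $v$ is nonincreasing in $r$, and for $\tau\le T$,
\begin{equation}\label{eq:grad}
|v_r|\le C_\sigma\tau^{-1/2},\qquad|\partial_rV_i|\le C_\sigma\tau^{1/2}.
\end{equation}
\end{thm}

\begin{proof}
We follow the backward equation approach of \cite{HLP}, with extra care at the singular terminal condition.

\emph{Best responses.} Given $\vu$ and the price \eqref{eq:price}, let $f_i(u)=B_i(P_t,u)-X_t(u-\omega_i)$. The continuation value $V^i_t$ of producer $i$ has a Kunita--Watanabe decomposition
$$dV^i_t=-f_i(u_i)\,dt+\sigma w_i\,dW^{\vu}_t+dM^i_t,$$
with $M^i$ orthogonal to $W^{\vu}$. The martingale parts and the Girsanov densities have moments of all orders. Hence the gain from deviating to $u_i'$ is
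$$\E^{(u_i',\vu_{-i})}\int_0^T\{f_i(u_i')-f_i(u_i)-w_i(u_i'-u_i)\}\,dt .$$
So $(\vu,X)$ is an equilibrium if and only if $u_i=D_i(P,X+w_i)$ a.e.\ for all $i$.

\emph{Existence.} The semigroup $\mathcal S_\tau$ of $\frac{\sigma^2}2\partial_{rr}+\cL$ satisfies $|\partial_r\mathcal S_\tau f|\le\sup|f|/(\sigma\sqrt\tau)$. Write \eqref{eq:system} in Duhamel form and use the norm
$$\sup\Bigl\{|v|+\sqrt\tau|v_r|+\sum_i(|V_i|+|\partial_rV_i|)\Bigr\}.$$
On a ball of this norm, the first right-hand side is Lipschitz with constant $O(\tau^{-1/2})$, and the others with constant $O(1)$. The Duhamel map is therefore a contraction on a short time interval. The right-hand sides grow linearly because $\bar u$ is bounded, so the singular Gronwall inequality extends the solution to all $\tau$ and gives \eqref{eq:grad}.

Interior $L^s$ estimates show that $v$ and $V_i$ are regular. Applied after differentiating in $r$, they show the same for $v_r$ and $\partial_rV_i$. It\^o's formula now identifies $v$ with the price \eqref{eq:price} and $\partial_rV_i$ with $w_i$, so we have an equilibrium. The drift of $R$ is bounded, and locally Lipschitz in $r$ for $t<T$. Pathwise comparison then shows that $v$ is nonincreasing in $r$.

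\emph{Uniqueness.} Let $(\vu,X)$ be any equilibrium. Denote by $\Delta X,\Delta V^i,\Delta w_i$ the differences between its processes and the solution of \eqref{eq:system} evaluated at $(T-t,P_t,R_t)$. Put $|\Delta w|^2=\sum_i|\Delta w_i|^2$ and $\Theta=|\Delta X|+|\Delta w|$. The two sets of controls differ by at most $C\Theta$. By \eqref{eq:grad}, under $\PP^{\vu}$ the drift of $\Delta X$ is at most $C(T-t)^{-1/2}\Theta$ in absolute value, and that of $\Delta V^i$ is at most $C\min(1,\Theta)$. Both processes vanish at $T$. For $\tau_0>0$ let
$$\alpha=\operatorname*{ess\,sup}_{T-\tau_0\le t<T}|\Delta X_t|,\qquad
\beta^2=\operatorname*{ess\,sup}_{T-\tau_0\le t<T}\frac1{T-t}\,\E_t^{\vu}\int_t^T|\Delta w|^2ds .$$
The It\^o isometry gives
$$\sigma^2\,\E^{\vu}_t\int_t^T|\Delta w|^2ds\le C(T-t)\,\E^{\vu}_t\int_t^T\min(1,\Theta^2)\,ds .$$
Thus $\beta<\infty$ and $\beta^2\le C\tau_0(\alpha^2+\beta^2)$. Next, $|\Delta X_t|\le C\,\E^{\vu}_t\int_t^T(T-s)^{-1/2}\Theta\,ds$. Splitting this integral dyadically in $T-s$ and applying Cauchy--Schwarz on each piece yields $\alpha\le C\sqrt{\tau_0}(\alpha+\beta)$. Hence $\alpha=\beta=0$ for small $\tau_0$. The same argument, with the same $\tau_0$, applies to the preceding intervals.
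\end{proof}

\subsection{An Auction Benchmark}
From now on we also impose the following.

\begin{assum}\label{B}
The producers are identical, with $B_i=B$, $k_i=1$ and $\omega_i=\omega\in[0,1]$. At a given electricity price $p_0$, the function $b=B(p_0,\cdot)$ is $C^4$ on $[0,1]$ and $0<b'(1)<b'(0)<\bx$.
\end{assum}

Thus every plant is profitable when allowances are free, and none is profitable at the penalty. Set $\pi=\bx$ on $(-\infty,0)$, $\pi=b'$ on $[0,1]$ and $\pi=0$ on $(1,\infty)$. Define $\varphi$ by \eqref{eq:phi}, and put
$$w_*(q)=b'(q)-\varphi(q),\qquad U(q)=b(q)-(q-\omega)\varphi(q).$$
The function $\varphi$ is continuous and strictly decreasing on $[0,1]$, and $w_*$ has the sign of $q-\omega$. For $q>\omega$,
$$\varphi(q)=(N-1)(q-\omega)^{N-1}\int_q^1\frac{b'(x)}{(x-\omega)^N}\,dx ,$$
and there is a similar formula for $q<\omega$. Differentiating gives, for $q\neq\omega$,
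\begin{equation}\label{eq:KM}
(q-\omega)\varphi'(q)=-(N-1)w_*(q),\qquad U'(q)=Nw_*(q).
\end{equation}
The first identity is the Klemperer--Meyer equation. For completeness we check the known fact that it gives an equilibrium.

\begin{prop}\label{prop:auction}
Suppose that $Nq$ allowances, $q\in(0,1)$, are allocated at a uniform price in $[0,\bx]$ among $N$ bidders with value function $b$ and endowment $\omega$. If her rivals submit the demand schedule $\varphi^{-1}$, extended by $0$ and $1$, then the same schedule is optimal for a bidder, whatever the value of $q$.
\end{prop}

\begin{proof}
The bidder in effect chooses the quantity $z$ of each rival. She obtains $y=Nq-(N-1)z$ and earns $b(y)-\varphi(z)(y-\omega)$. Prices outside the range of $\varphi$ exist only if $\omega\in\{0,1\}$, and they are dominated by the nearest price in that range. By \eqref{eq:KM}, the derivative of her profit in $z$ is $(N-1)(b'(z)-b'(y))+\varphi'(z)(z-y)$. This has the sign of $y-z=N(q-z)$, so $z=q$ is optimal.
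\end{proof}

\section{The Small-Noise Limit}\label{sec:limit}

We proceed in stages. Section \ref{sec:shadow} derives an equation for the producers' shadow price of emissions, and Section \ref{sec:comparison} proves four estimates. Section \ref{sec:recursive} uses them recursively in the tightness of the cap. Section \ref{sec:main} concludes.

By symmetry, $V_i=V$ and $u_i=u$ for all $i$, and we write $D_i=D$. Put
$$q=\frac r{N\tau},\qquad w=V_r,\qquad\lambda=v+w,$$
so that $u=D(p,\lambda)$. All limits, and all terms $o(1)$, refer to the regime
\begin{equation}\label{eq:regime}
(\tau,\ \sigma^2/\tau,\ p)\longrightarrow(0,\ 0,\ p_0).
\end{equation}
A statement holds \emph{eventually} if it holds close enough to this limit. We write $f\lesssim g$ on a set of values of $q$ if $\limsup(f-g)\le0$ uniformly on its compact subsets. In the regime \eqref{eq:regime}, the probability that $P$ leaves a fixed neighborhood of $p_0$ before expiry tends to zero. Whenever we stop a process below, we also stop it at such an exit, which contributes $o(1)$.

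\subsection{The Shadow Price}\label{sec:shadow}
Let $\nu=1/|\partial_{uu}B(p,u)|$ where $0<u<1$, and $\nu=0$ elsewhere. Then $u_r=-\nu\lambda_r$ a.e. Define
$$\mu=Nu-(N-1)w\nu .$$

\begin{lemm}\label{lem:shadow}
With $\Phi$ the standard normal distribution function,
\begin{equation}\label{eq:trivial}
\bx\,\Phi\Bigl(\frac{-r}{\sigma\sqrt\tau}\Bigr)\le v\le\bx\,\Phi\Bigl(\frac{N\tau-r}{\sigma\sqrt\tau}\Bigr).
\end{equation}
The functions $\lambda,w,\mu$ and $V/\tau$ are bounded uniformly in $\sigma$. If $a$ and $\beta$ are $C^2$ and $Y=\lambda-a(q)v-\beta(q)$, then, locally uniformly in $q$,
\begin{equation}\label{eq:barrier}
\cH Y+\mu Y_r=-\Lambda\,|v_r|+\frac1\tau\Bigl(q-\frac\mu N\Bigr)(a'v+\beta')+O\Bigl(\frac{\sigma^2}{\tau^2}\Bigr),
\end{equation}
where
$$\Lambda=(N-1)\,a\,w\nu-(u-\omega)+\frac{\sigma^2a'}{N\tau}.$$
The error term in \eqref{eq:barrier} is absent when $a$ and $\beta$ are constant.
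\end{lemm}

\begin{proof}
The bounds \eqref{eq:trivial} follow from $0\le u\le1$, and $V/\tau$ is bounded because the profit rate is. The equation for $V$ can be written as
$$\cH V=-(N-1)uw+\max_{z\in[0,1]}\{B(p,z)-\lambda z\}+\omega v .$$
Differentiate in $r$ and add $\cH v=-Nuv_r$. Since $v_r\le0$, we get
\begin{equation}\label{eq:lambda}
\cH\lambda+\mu\lambda_r=(u-\omega)|v_r| .
\end{equation}
Let $K=1+\bx+\sup|\partial_uB|$. The right side of \eqref{eq:lambda} is nonpositive where $\lambda>K$, since $u=0$ there. It is nonnegative where $\lambda<-K$, since $u=1$ there. For fixed $\sigma$, \eqref{eq:grad} shows that $\mu$ is bounded and that $|\lambda|<K$ near expiry. Running $R$ with drift $-\mu$ until $|\lambda|\le K$ and applying optional stopping gives $|\lambda|\le K$ everywhere. The bounds on $w$ and $\mu$ follow.

Finally, $\partial_rf(q)=f'/(N\tau)$ and $\cH f(q)=-qf'/\tau+O(\sigma^2/\tau^2)$ for $f\in C^2$. Together with \eqref{eq:lambda} and $Nu-\mu=(N-1)w\nu$, this gives \eqref{eq:barrier}.
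\end{proof}

In particular, $V/\tau$ is uniformly Lipschitz in $q$.

\subsection{Four Estimates}\label{sec:comparison}
The first estimate is a maximum principle that needs no initial condition.

\begin{lemm}\label{lem:max}
Let $Y$ be regular and uniformly bounded for $q\in[q_1,q_2]$, with $Y\lesssim0$ at $q_1$ and at $q_2$. Suppose that, for some $C,c>0$, eventually
$$\cH Y\le C|Y_r|-c/\tau\qquad\text{on }\{Y>0,\ q_1\le q\le q_2\}.$$
Then $Y\lesssim0$ on $[q_1,q_2]$.
\end{lemm}

\begin{proof}
Let $|Y|\le M$ and fix $L>0$. Run $R$ with drift $C\operatorname{sgn}Y_r$. Stop when $Y\le0$, when $q$ reaches $q_1$ or $q_2$, or when the time to expiry has been divided by $e^L$. Up to then, $Y+c\log(T-t)$ is a submartingale. The last of the three alternatives therefore has probability at most $2M/(cL)$. Since $Y$ is also a submartingale, its initial value is at most $2M^2/(cL)+o(1)$. Let $L\to\infty$.
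\end{proof}

The second is a welfare identity. Let $\Delta_q(z)=b(q)+b'(q)(z-q)-b(z)$, which is bounded below by a positive multiple of $(z-q)^2$.

\begin{lemm}\label{lem:welfare}
Uniformly in $q\in[0,1]$, the equilibrium started at $(t,p,r)$ satisfies
\begin{equation}\label{eq:welfare}
\frac V\tau=b(q)-(q-\omega)v-\frac1\tau\,\E^{\vu}\Bigl[\int_t^T\Delta_q(u(s))\,ds+\frac{b'(q)R_T^++(\bx-b'(q))R_T^-}{N}\Bigr]+o(1).
\end{equation}
In particular, $V/\tau\lesssim b(q)-(q-\omega)v$ on $[0,1]$.
\end{lemm}

\begin{proof}
We have $N\int_t^Tu\,ds=r-R_T+\sigma(W^{\vu}_T-W^{\vu}_t)$. Since $X$ is a martingale and $X_TR_T=-\bx R_T^-$,
$$N\,\E^{\vu}\int_t^TX_s(u-\omega)\,ds=N\tau(q-\omega)v+\bx\,\E^{\vu}R_T^-+O(\sigma\sqrt\tau).$$
Also,
$$N\,\E^{\vu}\int_t^Tb(u)\,ds=N\tau b(q)-b'(q)\,\E^{\vu}R_T-N\,\E^{\vu}\int_t^T\Delta_q(u)\,ds .$$
Replacing $B(P_s,\cdot)$ by $b$ costs $o(\tau)$. Subtract the first identity from the second.
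\end{proof}

The third says that a price cannot stay low if it makes the producers use up allowances too fast.

\begin{lemm}\label{lem:price}
Let $y<\bx$ and $\hat q,c>0$. If eventually $u\ge q+c$ on $\{v\le y,\ -1\le q\le\hat q\}$, then $v\gtrsim y$ on $[-1,\hat q)$.
\end{lemm}

\begin{proof}
Along the equilibrium path,
$$dq_t=\frac{q_t-u(t)}{T-t}\,dt+\frac{\sigma}{N(T-t)}\,dW^{\vu}_t .$$
Choose $L>(\hat q+2)/c$ and start at $q\le\hat q-\eta$, where $\eta>0$. Follow the path until the time to expiry has been divided by $e^L$. The martingale part of $q_t$ has variance at most $e^L\sigma^2/\tau\to0$. So, with probability tending to one, either $X$ exceeds $y$ or $q_t$ reaches $-1$ before it reaches $\hat q$. By \eqref{eq:trivial}, $X>y$ in the second case as well. As $X$ is a nonnegative martingale, $v\gtrsim y$.
\end{proof}

The fourth turns a lower bound on the price into an upper bound.

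\begin{lemm}\label{lem:profit}
Let $\omega<q_1<q_0\le1$ and $\delta\ge0$. Suppose that $v\gtrsim\varphi-\delta$ on $(q_1,q_0]$ and that $V/\tau\gtrsim U$ at $q_0$. Then, on $(q_1,q_0]$,
$$V/\tau\gtrsim U-N\delta(q_0-q),\qquad v\lesssim\varphi+N\delta\,\frac{q_0-q}{q-\omega}.$$
\end{lemm}

\begin{proof}
The second bound follows from the first and Lemma \ref{lem:welfare}. For the first, fix $\eta>0$ and let
$$\psi(q)=U(q)-N(\delta+\eta)(q_0-q)-\frac\eta{q-q_1},\qquad Y=\psi(q)-\frac V\tau .$$
Then $Y\lesssim0$ at $q_0$ and at every $q_2$ close enough to $q_1$. We work on $[q_2,q_0]$. By \eqref{eq:system},
$$\tau\cH Y=-q\psi'+Nuw+\Bigl\{\frac V\tau-B(p,u)+v(u-\omega)\Bigr\}+o(1).$$
Optimality of $u$ gives $B(p,q)-B(p,u)\le\lambda(q-u)$. With Lemma \ref{lem:welfare}, the term in braces is therefore at most $w(q-u)+o(1)$. Since $\psi'=Nw+N\tau Y_r$,
\begin{equation}\label{eq:touch}
\tau\cH Y\le-(N-1)\,w\,(q-u)-Nq\,\tau Y_r+o(1).
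\end{equation}
By \eqref{eq:KM}, $\psi'/N\ge w_*+\delta+\eta$. If $\tau|Y_r|\le\eta/2$, then $w\ge w_*+\delta+\eta/2$, so eventually $\lambda\ge b'(q)+\eta/4$. In that case both $w$ and $q-u$ are bounded below by positive constants. If $\tau|Y_r|>\eta/2$, the right side of \eqref{eq:touch} is at most $C\tau|Y_r|-1$ for a large $C$. In both cases the hypothesis of Lemma \ref{lem:max} holds, so $Y\lesssim0$. Let $q_2\downarrow q_1$ and then $\eta\downarrow0$.
\end{proof}

\subsection{Recursive Construction}\label{sec:recursive}
In this subsection $\omega<1$. We call a point $q_0\in(\omega,1]$ \emph{settled} if, at $q=q_0$,
$$v\to\varphi(q_0),\qquad V/\tau\gtrsim U(q_0),\qquad\lambda\lesssim b'(q_0).$$
We show that $1$ is settled and that the property spreads to the left.

Fix $q_*\in(\omega,1)$ and let $J=[(\omega+q_*)/2,1]$. Constants may depend on $q_*$ and on the data, but not on the point $q_0\in[q_*,1]$. Put
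$$\uw=\min_Jw_*>0,\qquad\un=1/\sup|\partial_{uu}B|,\qquad\gamma=\min(\uw\,\un/8,\ q_*/4).$$
Fix $y_1\in(b'(0),\bx)$. Choose $A\ge1$ such that $A\uw\,\un\ge1$ and $A(y_1-b'(0))\ge\sup\lambda$. For $q_0\in[q_*,1]$, write
$$y_0=\varphi(q_0),\qquad\lambda_0=b'(q_0),\qquad S=\lambda-A(v-y_0).$$

We record one observation. Let $\eta>0$, and let $p$ be close to $p_0$. At any point where $S>\lambda_0+\eta$ and $v\ge y_0-\eta/(2A)$, we have, with $a=A$,
\begin{equation}\label{eq:steep}
\Lambda\ge0\qquad\text{and}\qquad\mu\le N(u-4\gamma)^+ .
\end{equation}
Indeed, $\lambda>\lambda_0+\eta/2$, so $u<1$. Also $w=S-y_0+(A-1)(v-y_0)\ge\uw$. If $u>0$, then $\nu\ge\un$, and \eqref{eq:steep} follows from the choice of $A$ and $\gamma$. If $u=0$, then $\nu=\mu=0$ and $\Lambda=\omega$.

\begin{lemm}\label{lem:start}
The point $1$ is settled.
\end{lemm}

\begin{proof}
Let $q>1$, and let one producer deviate to full output. Under any controls, the upper bound in \eqref{eq:trivial} is a supermartingale, and its initial value tends to zero. The deviation therefore earns at least $\tau b(1)-o(\tau)$, so $V/\tau\gtrsim b(1)=U(1)$. By the Lipschitz bound this also holds at $q=1$. Lemma \ref{lem:welfare} then gives $v\to0=\varphi(1)$ at $q=1$.

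Take $q_0=1$, so that $y_0=0$ and $v\ge y_0$ everywhere. Run $R$ with drift $-\mu$ until $S\le\lambda_0+\eta$. By \eqref{eq:barrier} and \eqref{eq:steep}, $S$ is a submartingale until then. That time comes before expiry, because $S\le w\le C_\sigma\sqrt{T-t}$. Hence $S\lesssim\lambda_0$, which gives $\lambda\lesssim b'(1)$ at $q=1$.
\end{proof}

The next step is a rough estimate to the left of a settled point. It has to hold all the way down to negative $q$, because the current price depends on what would happen once the allowances run out.

\begin{prop}\label{prop:rough}
Let $q_0\in[q_*,1]$ be settled. Then
\begin{equation}\label{eq:rough}
\lambda\lesssim b'\bigl(\min(q^++2\gamma,\,q_0)\bigr)+A(v-y_0)\qquad\text{on }[-1,q_0].
\end{equation}
Moreover, there are constants $C_0,z_0>0$ such that, for $0<z\le z_0$,
\begin{equation}\label{eq:rise}
v\gtrsim y_0+z\qquad\text{on }[-1,\,q_0-2C_0z).
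\end{equation}
\end{prop}

\begin{proof}
By monotonicity, $v\ge y_0-o(1)$ uniformly on $q\le q_0$. So for each $\eta>0$, \eqref{eq:steep} eventually holds on $\{S>\lambda_0+\eta,\ q\le q_0\}$, and $\lambda\ge S-o(1)$ there.

\emph{Positive $q$.} Choose a smooth nondecreasing function $\chi$ on $[0,q_0]$ with
$$\min(q+2\gamma,q_0)\le\chi(q)\le\min(q+3\gamma,q_0).$$
Let $Y=S-b'(\chi(q))-\eta/q$. Then $Y\lesssim0$ at $q_0$ and at every small $q_1>0$. On $\{Y>0\}$ we eventually have $u\le\chi(q)\le q+3\gamma$. So \eqref{eq:steep} gives $q-\mu/N\ge\min(q,\gamma)$. In \eqref{eq:barrier} we have $a'=0$ and $\beta'\le-\eta$. Thus $\cH Y+\mu Y_r\le-c/\tau$ on $\{Y>0\}$ for $q\in[q_1,q_0]$, and Lemma \ref{lem:max} applies. Letting $q_1\downarrow0$ and $\eta\downarrow0$ proves \eqref{eq:rough} on $(0,q_0]$. In particular, $S\lesssim b'(3\gamma)$ at $q=\gamma$.

\emph{The layer around $q=0$.} We claim that $S\lesssim b'(3\gamma)$ on $[-1,\gamma]$, which completes the proof of \eqref{eq:rough}. Fix $\eta>0$ and let $\mathcal O=\{S>b'(3\gamma)+\eta,\ q\le\gamma\}$. There is a $\theta>0$ such that the following hold whenever $\tau$ is small, $\tau\ge\theta\sigma^2$, and $p$ is close to $p_0$. First, $\mathcal O$ does not meet $\{q=\gamma\}$. Second, \eqref{eq:steep} holds on $\mathcal O$ and $u\le3\gamma$ there, so that $\mu\le0$ and $\cH S+\mu S_r\le0$. In addition, $S\le0$ when $v\ge y_1$, by the choice of $A$. So \eqref{eq:trivial} shows that $r>-M\sigma\sqrt\tau$ on $\mathcal O$ for a constant $M$.

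Run $R$ with drift $-\mu$ and driving Brownian motion $W'$ until the state leaves $\mathcal O$, or until the date $t_1=T-\theta\sigma^2$. Then $S$ is a bounded submartingale. The drift of $R$ is nonnegative, so if the state stays in $\mathcal O$ until $t_1$, then
$$\sigma(W'_{t_1}-W'_s)\le R_{t_1}-R_s\le N\gamma\theta\sigma^2+M\sigma\sqrt{T-s}\qquad\text{for all }s\in[t,t_1].$$
After time reversal and scaling, this says that a standard Brownian motion stays below $N\gamma\theta+M\sqrt{\theta+s}$ for all $s\le\tau/\sigma^2-\theta$. By the law of the iterated logarithm, the probability of this event tends to zero. Hence $S\lesssim b'(3\gamma)+\eta$, and the claim follows.

\emph{The price.} Let $C_0=A\cdot\mathrm{Lip}(D)$. On $\{v\le y_0+z\}$, \eqref{eq:rough} gives $u\gtrsim\min(q^++2\gamma,q_0)-C_0z$. If $C_0z\le\gamma$ and $q\le q_0-2C_0z$, the right side is at least $q+C_0z$. Lemma \ref{lem:price} now gives \eqref{eq:rise} for small $z$.
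\end{proof}

We now remove the error in the rough estimate.

\begin{prop}\label{prop:fine}
There is an $h>0$, depending only on $q_*$ and the data, such that if $q_0\in[q_*,1]$ is settled, then so is every point of $[q_0-h,q_0]$.
\end{prop}

\begin{proof}
Call $\delta>0$ \emph{admissible} if
$$v\gtrsim\varphi(s)\quad\text{on }[-1,s-\delta)\qquad\text{for every }s\in[q_0-h,q_0].$$
Taking $z=\varphi(q_0-h)-y_0$ in \eqref{eq:rise} shows that $C_1h$ is admissible for a constant $C_1$. Let $\delta\le C_1h$ be admissible, and put $q_1=q_0-h-2\delta$ and $I=(q_1,q_0]$. We take $h$ so small that $[q_1,q_0]\subset J$ and $|I|\le2\gamma$. We will show that, on $I$,
\begin{equation}\label{eq:three}
|v-\varphi|\lesssim C\delta,\qquad V/\tau\gtrsim U-C\delta,\qquad\lambda\lesssim b'+C\delta,
\end{equation}
and that $\delta/2$ is admissible. The proposition then follows by iteration. None of the constants below depends on $h$ or $\delta$.

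\emph{Step 1: price and profit.} For $q\in I$, we have $v\gtrsim\varphi(\min(q+2\delta,q_0))$. This follows from admissibility if $q+2\delta\le q_0$, and from $v\gtrsim y_0$ otherwise. Thus $v\gtrsim\varphi-C\delta$ on $I$, the local uniformity coming from the monotonicity of $v$. Lemma \ref{lem:profit} gives the first two bounds in \eqref{eq:three}. We write the first as $|v-\varphi|\lesssim C_2\delta$.

\emph{Step 2: shadow price.} Let $\rho$ be the least number such that $\rho\ge\delta$ and $\lambda\lesssim b'+\rho$ on $I$. By \eqref{eq:rough} and Step 1, $\rho\le Ch$. The function $a_*=b''/\varphi'$ is positive and $C^2$ on $J$. It is the slope of the curve $q\mapsto(\varphi(q),b'(q))$, and by \eqref{eq:KM},
\begin{equation}\label{eq:tangent}
(N-1)\,a_*w_*/|b''|=q-\omega .
\end{equation}
Our barrier is the tangent line to this curve, slightly steepened and raised:
$$a=a_*+C_3\rho,\qquad G(q,v)=b'(q)+a(q)\bigl(v-\varphi(q)\bigr)+C_4\rho\,(q_0-q).$$
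We choose $C_3$ below, then $C_4$, and finally $h$, which is in particular so small that $C_3\rho\le1$. Since $b''=a_*\varphi'$,
$$\partial_qG=a_*'\,(v-\varphi)-C_3\rho\,\varphi'-C_4\rho .$$
For any $C_3$ we can therefore choose $C_4$ so that
\begin{equation}\label{eq:Gq}
\partial_qG\le-\rho\qquad\text{whenever }|v-\varphi(q)|\le2C_2\delta .
\end{equation}
It follows that $G(q,\max\{y_0,\varphi(q)-C_2\delta\})$ is nonincreasing in $q\in I$. Its value at $q_0$ is $\lambda_0$. Hence $G(q,v)\gtrsim\lambda_0$ on $I$.

Let $Y=\lambda-G(q,v)-\eta/(q-q_1)$ with $\eta>0$. Then $Y\lesssim0$ at $q_0$, which is settled, and at every $q_2$ close enough to $q_1$. On $\{Y>0,\ q_2\le q\le q_0\}$, we eventually have
$$\lambda>\lambda_0+\eta/2,\qquad|v-\varphi(q)|\le2C_2\delta,\qquad-C\rho\le\lambda-b'(q)\le2\rho,$$
with $C$ independent of $C_3$ and $C_4$. The first inequality gives $u<1$. For small $h$, the last one gives $u>0$. Consequently $u$, $w$ and $\nu$ are within $C\rho$ of $q$, $w_*(q)$ and $1/|b''(q)|$, respectively. By \eqref{eq:tangent}, for small $h$,
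$$\Lambda\ge\tfrac12C_3\rho\,\uw\,\un-C\rho-o(1),\qquad q-\mu/N\ge\tfrac14\uw\,\un-C\rho .$$
Choose $C_3$ so that the first right-hand side is eventually positive. The second is positive for small $h$. Then \eqref{eq:barrier} and \eqref{eq:Gq} give $\cH Y+\mu Y_r\le-c/\tau$ on $\{Y>0\}$, for some $c>0$. Apply Lemma \ref{lem:max}, and let $q_2\downarrow q_1$ and $\eta\downarrow0$. We obtain $\lambda\lesssim G(q,v)$ on $I$.

In particular, $\lambda\lesssim b'+C\delta+C_4|I|\rho$ on $I$. For small $h$ we have $C_4|I|\le1/2$, and the minimality of $\rho$ gives $\rho\le C\delta$. This is the third bound in \eqref{eq:three}. Substituting it into $G$,
\begin{equation}\label{eq:fine}
\lambda\lesssim b'(q)+a(q)\bigl(v-\varphi(q)\bigr)+C_5h\delta\qquad\text{on }I.
\end{equation}

\emph{Step 3: halving the error.} Fix $s\in[q_0-h,q_0]$ and $y<\varphi(s)$. By admissibility, the set $\{v\le y,\ -1\le q\le s-\delta/2\}$ eventually lies in the range $s-3\delta/2\le q\le s-\delta/2$, which is a compact subset of $I$. On that set,
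$$v-\varphi(q)\le\varphi(s)-\varphi(q)\le-\tfrac\delta2\min_J|\varphi'| .$$
Since $a\ge\min_Ja_*>0$, \eqref{eq:fine} gives $\lambda\lesssim b'(q)-c\delta$ there, for some $c>0$, once $h$ is small. As $q\le1-\delta/2$, it follows that eventually $u\ge q+c'$ on that set, for some $c'>0$. Lemma \ref{lem:price} yields $v\gtrsim y$ on $[-1,s-\delta/2)$. Letting $y\uparrow\varphi(s)$ shows that $\delta/2$ is admissible.
\end{proof}

\subsection{Emissions Game Equilibrium as Supply Function Equilibrium}\label{sec:main}
We can now prove the main result.

\begin{thm}\label{thm:main}
Let Assumptions \ref{A} and \ref{B} hold. As $(\tau,\sigma^2/\tau,p)\to(0,0,p_0)$, locally uniformly in $q\in(0,1)$,
$$v(\tau,p,N\tau q)\to\varphi(q),\qquad\frac1\tau V(\tau,p,N\tau q)\to b(q)-(q-\omega)\varphi(q),$$
where $\varphi$ is the auction price \eqref{eq:phi}. Moreover, the equilibrium started from this state satisfies
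\begin{equation}\label{eq:path}
\frac1\tau\,\E^{\vu}\Bigl[\int_{T-\tau}^T(u(s)-q)^2\,ds+|R_T|\Bigr]\to0 .
\end{equation}
If $B$ does not depend on $p$, the same conclusions hold under the single condition $\sigma^2/\tau\to0$.
\end{thm}

\begin{proof}
Suppose first that $q>\omega$. By Lemma \ref{lem:start} and finitely many applications of Proposition \ref{prop:fine}, every point of $[q_*,1]$ is settled. Here $q_*>\omega$ is arbitrary. Together with Lemma \ref{lem:welfare}, this gives $v\to\varphi(q)$ and $V/\tau\to U(q)$.

For $q<\omega$ we exchange buyers and sellers. Put
$$\tilde R_t=N(T-t)-R_t,\qquad\tilde u=1-u,\qquad\tilde X=\bx-X,\qquad\tilde\omega=1-\omega,$$
and $\tilde B(p,\tilde u)=B(p,1-\tilde u)+\bx(\tilde u-\tilde\omega)$. Then $\tilde R$ has drift $-\sum_i\tilde u_i$ and $\tilde R_T=-R_T$. So $\tilde X$ satisfies \eqref{eq:price} for $\tilde R$, and
$$\tilde B(p,\tilde u)-\tilde X(\tilde u-\tilde\omega)=B(p,u)-X(u-\omega).$$
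We obtain the equilibrium of a game of the same form, which again satisfies Assumptions \ref{A} and \ref{B}. In it, $\tilde q=1-q>\tilde\omega$ and $\tilde\pi(x)=\bx-\pi(1-x)$. Hence $\tilde\varphi(\tilde q)=\bx-\varphi(q)$ and $\tilde U(\tilde q)=U(q)$, and the first case applies.

The functions $\varphi$ and $U$ are continuous, $v$ is monotone in $q$, and $V/\tau$ is uniformly Lipschitz in $q$. This gives convergence at $q=\omega$ as well as local uniformity. The expectation in \eqref{eq:welfare} is now $o(\tau)$. Since $0<b'(q)<\bx$, this proves \eqref{eq:path}.

Finally, suppose that $B$ does not depend on $p$. Then neither do $v$ and $V$, and \eqref{eq:system} is invariant under $(\tau,r,\sigma^2,V)\mapsto(\kappa\tau,\kappa r,\kappa\sigma^2,\kappa V)$ for $\kappa>0$. So all the quantities in the theorem depend only on $q$ and $\sigma^2/\tau$.
\end{proof}

\begin{cor}\label{cor:const}
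Let Assumptions \ref{A} and \ref{B} hold with $B$ independent of $p$. Fix $T$ and $R_0=NTq$ with $q\in(0,1)$, and let $\sigma\to0$. Then $X_t\to\varphi(q)$ in probability for every $t<T$, and $R_T\to0$ in mean. The probability that the cap is exceeded tends to $\varphi(q)/\bx$.
\end{cor}

\begin{proof}
By \eqref{eq:path}, $R_T\to0$ in mean and $R_t/(N(T-t))\to q$ in probability. Apply Theorem \ref{thm:main} at date $t$, and \eqref{eq:price} at date $0$.
\end{proof}

Terminal emissions thus concentrate at the cap, as they can in the degenerate competitive model of \cite{CDET}. Market power shows up in the price that prevails on the way there.

\section{A Numerical Example}\label{sec:example}

By \eqref{eq:path}, identical producers share the cap efficiently in the limit. By \eqref{eq:phi}, the price increases with the free allocation $\omega$. It is below the competitive price $b'(q)$ if $\omega<q$ and above it if $\omega>q$. This is the pattern found by Hahn \cite{Hahn} for a single dominant firm. The gap vanishes as $N\to\infty$.

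To see the size of the effect, take $b'(u)=m-ku$ with $0<k<m<\bx$. For small $k$, each producer owns nearly identical plants with margin $m$, which is close to the technology of \cite{Ludkovski}. Letting $k\downarrow0$ in \eqref{eq:phi}, after the small-noise limit has been taken, gives
$$\varphi(q)\to m\Bigl[1-\Bigl(\frac{q-\omega}{1-\omega}\Bigr)^{N-1}\Bigr]\quad(q>\omega),\qquad
\varphi(q)\to m+(\bx-m)\Bigl(\frac{\omega-q}{\omega}\Bigr)^{N-1}\quad(q<\omega).$$
The competitive price is $m$. Table \ref{tab} evaluates these formulas for a cap that is $20\%$ below capacity. Without free allowances, a duopoly pays one fifth of the competitive price, and ten producers still obtain a discount of $13\%$.

\begin{table}[h]
\begin{tabular}{|c|ccc|}
\hline
Free allocation $\omega$ & $N=2$ & $N=5$ & $N=10$\\
\hline
$0$ & 0.20 & 0.59 & 0.87\\
$0.4$ & 0.33 & 0.80 & 0.97\\
$0.8$ & 1.00 & 1.00 & 1.00\\
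$1$ & 1.20 & 1.00 & 1.00\\
\hline
\end{tabular}
\medskip
\caption{Limiting allowance price as a fraction of the competitive price, for $q=0.8$, $\bx=2m$ and $k\downarrow0$.\label{tab}}
\end{table}

\section{Conclusion}\label{sec:conclusion}

We have closed the feedback loop between strategic emissions and the allowance price. With noisy emissions and uniformly concave profits, the equilibrium is unique, so a regulator has no equilibria to select among. For identical producers and small noise, the market behaves like a uniform-price auction of the remaining allowances. The price is then determined explicitly by the technology, the cap, the penalty, the free allocation and the number of firms.

\subsection{Further Extensions}
Theorem \ref{thm:unique} allows heterogeneous producers, but Theorem \ref{thm:main} does not. With several shadow prices, information travels in both directions in $q$, and the one-sided recursion of Section \ref{sec:recursive} is not available. We also have not treated exactly linear profits, switching costs, or a penalty below the highest marginal profit. Finally, for a stochastic electricity price we have identified the limit only near expiry. At earlier dates the mark-up $w$ should vary over time, and market power may then distort the timing of emissions as well as their price.

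\end{document}
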